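# Forecast Intervals from Multi-Horizon Point Forecasts: Linear Rules, and Sharp Rates for Reversible State Space Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Suppose point forecasts are issued for many horizons, from predictors of arbitrary dimension, each with excess mean squared error at most $\delta^2$. This paper asks how accurately they determine the forecast distribution. For any stationary series with finite variance, affine functions of the point forecasts are minimax for the probability of a given interval. The main result finds the minimax error, over all predictors and measurement error distributions, when the series is driven by a reversible Markov state satisfying explicit spectral conditions. These hold for $k$ independent reflected diffusions, for almost all speeds and mean functions. With integer horizons the error is then $\exp\{-(C+o(1))(\log 1/\delta)^{2/(k+2)}\}$. With finely spaced horizons it is of order $\delta$ for $k=1$, $\delta^{a+o(1)}$ with $0<a<1$ for $k=2$, and $\exp\{-(C'+o(1))(\log 1/\delta)^{2/k}\}$ for $k\ge3$. The constants $C$, $a$ and $C'$ are found in closed form. Given $T$ geometrically absolutely regular observations and $\delta\ge T^{-1/2}$, a linear regression that does not know the dynamics attains these rates, up to an additive $O(T^{-1/2}\log^3T)$.

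**KEY WORDS** interval forecasting; multiple horizons; minimax rates; dimensionality; state space models

## INTRODUCTION

Central banks, surveys and futures markets report point forecasts for a range of horizons, often computed from predictors that are numerous or private. A user who wants forecast intervals must build them from these reports and a record of outcomes. How much of the forecast distribution can be recovered?

Wu (2012) builds intervals around one point forecast, using a kernel estimate of the conditional distribution function (CDF) of its error. The method, which draws on Hyndman et al. (1996) and Hall et al. (1999), is consistent even when the point forecast is wrong. But the point forecast only locates the distribution, and with $d$ predictors the rest is learned at the rate $T^{-2/(d+4)}$. Recent finite-sample and minimax results also rely on localization or smoothness in the predictors (Conrad et al., 2026; He and Yang, 2026; Ohn, 2026). Some assumption is unavoidable (Lei and Wasserman, 2014).

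Wu closes by asking how the gain from a point forecast model depends on its properties, and whether its moment conditions can be exploited. His exchange rate application raises a third question: can a predictor be useless for point forecasts, yet useful for intervals?

I study these questions using many horizons at once. Conditional means at different horizons are different linear functionals of the forecaster's beliefs about the state of the economy. The probability of an interval is another such functional. When the former span the latter, the forecast distribution is an affine function of the point forecasts, with the same coefficients for every set of predictors. No smoothing over predictors is then needed.

I show that spanning is necessary and sufficient for recovery, and that it is generic among continuous positive transition densities on a compact state space. The main result, Theorem 3, gives the sharp rate at which point accuracy converts into interval accuracy for a class of reversible states. The number of predictors does not enter. The rate is governed by the number of latent factors and the spacing of the horizons.

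Unlike Wu's method, this one needs the point forecasts to become accurate. Its rates are also worst cases over all predictors, so kernel smoothing can be faster when predictors are few and act smoothly.

Several ingredients have precedents:

- Point forecasts and their errors are used to measure uncertainty by Nowotarski and Weron (2015) and Clark et al. (2020).
- With finitely many states, spanning is Kalman's observability condition. It also underlies predictive state representations (Littman et al., 2001). Koltai and Kunde (2023) study generic spanning for deterministic dynamics.
- The duality in Theorem 1 is that of optimal recovery (Donoho, 1994).
- The estimator includes the current regressor in its design, following Forster and Warmuth (2002).

The closest mathematical results concern a heat equation observed by one sensor. The order $\delta$ for one factor is a discrete-horizon counterpart of the theorems of Fattorini and Russell (1971) and Dolecki (1973). Such estimates are known to fail when the reciprocal eigenvalues are not summable (see Micu and Zuazua, 2006). DeVore and Zuazua (2014) and Choulli (2015) study recovery of the initial state. I have not found the other three sharp rates in that literature. Two of them use the constrained equilibrium measures of Rakhmanov (1996) and Dragnev and Saff (1997), which Beckermann and Gryson (2010) applied to rational functions.

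The next section describes the intervals, and the third states the theory. The fourth verifies the assumptions for factor models, the fifth treats an exchange rate model, and the sixth concludes. The Appendix contains the proofs.

## FORECAST INTERVALS FROM POINT FORECASTS

Let $\{Y_t\}$ be stationary, square integrable and adapted to a filtration $\{\mathcal F_t\}$, in discrete or continuous time. Take the forecast origin to be $0$. A *predictor* is any random element $X$ that is conditionally independent of $\mathcal F_\infty$ given $\mathcal F_0$. This includes any function of the past and any noisy signal about it.

Fix a target horizon $\tau>0$ and a set $\mathcal H$ of positive horizons. Write
$$g_h(X)=E(Y_h|X),\qquad H(M|X)=P(Y_\tau\in M|X),\qquad H(y|X)=P(Y_\tau\le y|X).$$
Point forecasts $\hat g_h(X)$ are *$\delta$-accurate* if
$$E\{\hat g_h(X)-g_h(X)\}^2\le\delta^2\quad\text{for all }h\in\mathcal H.\tag{1}$$
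The left side is the excess mean squared prediction error. A *rule* is a measurable function of $\{\hat g_h(X):h\in\mathcal H\}$.

### Estimation

Suppose $\mathcal H$ has $J$ elements and the current origin is $T$. Choose an integer $q\ge\tau$, and put $K=\lfloor(T-1)/q\rfloor$ and $t_i=T-iq$ for $i=0,\dots,K$. Form the matrix whose $i$th row is $(1,\{\hat g_h(X_{t_i})\}_{h\in\mathcal H})$. Let $\Pi$ be the orthogonal projection onto its column space, and set
$$\tilde H(y)=\Pi_{00}1(0\le y)+\sum_{i=1}^K\Pi_{0i}1(Y_{t_i+\tau}\le y).\tag{2}$$
This is the fitted value from regressing the outcome indicator on the point forecasts, with zero substituted for the outcome not yet observed.

Let $\hat H(y)$ be $\sup_{y'\le y}\tilde H(y')$, truncated to $[0,1]$. The weights in (2) sum to one, so $\hat H$ is a CDF. It is no farther than $\tilde H$ from any CDF in the supremum norm.

### Minimum-length forecast intervals

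Let $\hat M$ be a shortest union of at most $r$ closed intervals with $\hat H(\hat M)\ge\alpha$. Let $v(\alpha|x)$ be the corresponding infimum of lengths under $H(\cdot|x)$, and put $D=\sup_y|\hat H(y)-H(y|X_T)|$. The two distributions differ by at most $2rD$ on every such union. Hence, for all $\alpha$ simultaneously,
$$H(\hat M|X_T)\ge\alpha-2rD,\qquad \mathrm{Leb}(\hat M)\le v(\alpha+2rD|X_T).\tag{3}$$
It therefore suffices to bound $D$.

## THEORETICAL PROPERTIES

The first result needs no model. Put $m_h=E(Y_h|\mathcal F_0)$ and $p_M=P(Y_\tau\in M|\mathcal F_0)$. Define
$$\omega_M(\delta)=\inf_{\text{rules }\hat p}\ \sup_{X,\hat g}E|\hat p-H(M|X)|.$$
Here and below the supremum is over all predictors and all $\delta$-accurate forecasts. Let $\mathcal U(\delta)$ be the set of $\mathcal F_0$-measurable $u$ with $|u|\le1$, $Eu=0$ and $|E(um_h)|\le\delta$ for all $h\in\mathcal H$.

**Theorem 1.** (Affine rules are minimax)

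(a) For every Borel set $M$ and $\delta\ge0$,
$$\omega_M(\delta)=\max_{u\in\mathcal U(\delta)}E(up_M)=\inf_w\Big\{E\Big|p_M-w_0-\sum_hw_hm_h\Big|+\delta\sum_h|w_h|\Big\},\tag{4}$$
where the sums have finitely many terms. The expression in braces bounds the error of the rule $w_0+\sum_hw_h\hat g_h$.

(b) The following are equivalent:

1. $\omega_M(\delta)\to0$ as $\delta\to0$, for every $M$.
2. Every $p_M$ lies in the $L^1$-closed span of $1$ and $\{m_h:h\in\mathcal H\}$.
3. Every predictor for which $g_h(X)$ is constant at each $h\in\mathcal H$ is independent of $Y_\tau$.

**Assumptions 1.** (State space model)

1. $\{Z_t\}$ is stationary and Markov with respect to $\{\mathcal F_t\}$, with invariant law $\nu$ and transition operators $P_h$.
2. For $h>0$, the law of $Y_{t+h}$ given $\mathcal F_t$ and $Z_{t+h}=z$ is $Q(z,\cdot)$, with mean $\varphi(z)$.

**Remarks 1.** The measurement error $Y_t-\varphi(Z_t)$ may be heteroskedastic, skewed or multimodal, and may depend on the state in any way. The state need not be observed.

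Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. For given dynamics and $\varphi$, the minimax error is
$$R(\delta)=\sup_Q\ \inf_{\text{rules }\hat H}\ \sup_{X,\hat g}E\sup_y|\hat H(y)-H(y|X)|,\tag{5}$$
where $Q$ ranges over kernels with mean $\varphi$ and $EY_t^2<\infty$.

Let $f_X$ be the $\nu$-density of $Z_\tau$ given $X$. The best error of an affine approximation to it is
$$A(\delta)=\inf_{\psi_0,\psi_h\in L^2(\nu)}\ \sup_{X,\hat g}\Big(E\Big\|f_X-\psi_0-\sum_h\hat g_h(X)\psi_h\Big\|^2\Big)^{1/2}.\tag{6}$$
The sums are again finite, and $A(\delta)=\infty$ if some $f_X$ does not exist. Since $H(M|X)=\langle Q(\cdot,M),f_X\rangle$, we have $R(\delta)\le A(\delta)$.

**Theorem 2.** (Spanning is generic) Suppose Assumptions 1 hold in discrete time on a compact metric state space, and $\varphi$ is continuous and non-constant. Fix a probability $\nu_0$ of full support. Let $\mathcal P$ be the set of continuous, strictly positive transition densities with respect to $\nu_0$, with the supremum norm. For a dense $G_\delta$ subset of $\mathcal P$, we have $A(\delta)\to0$ when $\mathcal H=\{1,\dots,J\}$, $J\to\infty$ and $\delta\to0$.

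**Remarks 2.** Spanning is not universal. In a Gaussian AR(1) model with linear $\varphi$, all the $m_h$ are affine functions of one variable, so further horizons add nothing. This is the familiar case in which point forecasts say nothing about the precision of the forecaster's information.

**Assumptions 2.** (Conditions on the spectrum)

1. There are an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L^2(\nu)$ and numbers $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ with $P_he_n=e^{-\lambda_nh}e_n$. For some $\kappa,\gamma>0$,
$$\#\{n:\lambda_n\le\Lambda\}\sim\kappa\Lambda^\gamma\quad\text{as }\Lambda\to\infty.$$
2. The eigenvalues do not cluster. With indices $j,n\ge1$,
$$\lim_{\eta\downarrow0}\ \limsup_{\Lambda\to\infty}\ \Lambda^{-\gamma}\max_{\lambda_n\le\Lambda}\sum_{j\ne n}\log^+\frac{\eta\Lambda}{|\lambda_j-\lambda_n|}=0.$$
3. The loadings $c_n=\langle\varphi,e_n\rangle$ are non-zero for $n\ge1$, and $\log|c_n|=o(\lambda_n^\gamma)$.
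4. Each $e_n$ is bounded, and $\log\|e_n\|_\infty=o(\lambda_n)$.

**Remarks 3.** Assumption 2.1 makes the state reversible, and $\gamma$ measures its dimension. Assumption 2.2 implies that the eigenvalues are distinct. A repeated eigenvalue or a zero loading would give a function of the state that is orthogonal to every $P_h\varphi$, so conditions of this kind are needed.

**Theorem 3.** (Sharp conversion rates) Suppose Assumptions 1 and 2 hold. Let $\delta\to0$ and $L=\log(1/\delta)$.

(a) If $\mathcal H$ consists of positive integers and includes all those up to $L+1$, then
$$\log\frac1{R(\delta)}\sim\tau\Big(\frac{(\gamma+1)L}{\gamma\kappa}\Big)^{1/(\gamma+1)}.\tag{7}$$

(b) Suppose time is continuous and $\mathcal H$ includes all multiples in $(0,2L]$ of some $\Delta\le L^{-2}$. Then
$$R(\delta)\asymp\delta\qquad\text{if }\gamma<1,\tag{8}$$
$$R(\delta)=\delta^{a+o(1)},\quad a=\frac2\pi\arcsin\Big(\tanh\frac\tau{2\kappa}\Big),\qquad\text{if }\gamma=1,\tag{9}$$
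$$\log\frac1{R(\delta)}\sim\tau\Big(\frac Lb\Big)^{1/\gamma},\quad b=\kappa\pi^{3/2}\frac{\Gamma((\gamma+1)/2)}{\Gamma(\gamma/2)},\qquad\text{if }\gamma>1.\tag{10}$$

All four statements also hold with $A(\delta)$ in place of $R(\delta)$. The upper bounds on $R$ and $A$ do not use Assumption 2.4.

**Remarks 4.**

(a) The lower bounds also hold for the conditional coverage error $E|H(\hat y|X)-\alpha|$ of an interval $(-\infty,\hat y]$ at any single level $\alpha\in(0,1)$. The least favorable $Q$ depends on $\delta$.

(b) They persist for procedures that know the model and observe a finite sample of outcomes, forecasts and predictors, provided the law of the predictors is unrestricted and unknown. In that class no nonparametric correction can improve the rates. Both remarks are proved with Lemma 1.

**Theorem 4.** (Accuracy of the regression) Suppose Assumptions 1 hold and $\{X_t,Y_{t+\tau}\}$ is stationary and absolutely regular with coefficients $\theta_j$. Let $X_0$ be a predictor, and let the $J$ fixed functions $\hat g_h$ be $\delta$-accurate. Then the estimator based on (2) satisfies
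$$E\sup_y|\hat H(y)-H(y|X_T)|\le A(\delta)+5\sqrt{\frac{J+1}{K+1}}+K\theta_q.\tag{11}$$

**Remarks 5.** Nothing is assumed about the design matrix. This matters because forecasts at neighboring horizons are nearly collinear. Through (3), the bound also controls minimum-length intervals.

## HORIZONS AND DIMENSIONALITY

### Choice of horizons

Suppose $\delta\to0$ with $\delta\ge T^{-1/2}$. The horizon sets of Theorem 3 may be formed with $\log T$ in place of $L$, so neither $\delta$ nor the spectrum need be known. Then $J=O(\log^3T)$.

If $\theta_j$ decays geometrically, take $q=\lceil\log^2T\rceil$. The last two terms of (11) are then $O(T^{-1/2}\log^3T)$, which is negligible in (7), (9) and (10). In case (8) the total error is $O(\delta+T^{-1/2}\log^3T)$. Root-$T$ accurate point forecasts then give nearly root-$T$ accurate intervals, however many predictors they use.

### Factor models

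**Proposition 1.** Let $Z_t=(U^1_{\rho_1t},\dots,U^k_{\rho_kt})$. Here the $U^i$ are independent stationary diffusions on compact intervals, with smooth drift, smooth positive variance and reflecting endpoints.

(a) Assumptions 2.1 and 2.4 hold with $\gamma=k/2$. Assumption 2.2 holds for almost every vector of speeds $\rho\in(0,\infty)^k$, and for every speed if $k=1$.

(b) For any $\varphi_0\in L^2(\nu)$, Assumption 2.3 holds for $\varphi=\varphi_0+t\sum_{n\ge1}e^{-\sqrt n}e_n$ for almost every real $t$.

(c) For Ornstein–Uhlenbeck factors, Assumptions 2.1–2.3 hold in the same sense with $\gamma=k$.

Part (b) gives the meaning of "almost all mean functions", which is prevalence in the sense of Hunt et al. (1992). By (c), the upper bounds also cover Gaussian autoregressive factors.

**Table I.** Minimax error for $k$ reflected diffusion factors, with $L=\log(1/\delta)$

| Factors | Integer horizons | Finely spaced horizons |
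|---|---|---|
| $k=1$ | $\exp\{-(C+o(1))L^{2/3}\}$ | of order $\delta$ |
| $k=2$ | $\exp\{-(C+o(1))L^{1/2}\}$ | $\delta^{a+o(1)}$ |
| $k\ge3$ | $\exp\{-(C+o(1))L^{2/(k+2)}\}$ | $\exp\{-(C'+o(1))L^{2/k}\}$ |

*Note*: Assumptions 2 are maintained. The constants are given by (7), (9) and (10).

## APPLICATION

### An exchange rate target zone

In the model of Krugman (1991), the fundamental $Z_t$ is a reflected Brownian motion. Normalize its range to $[0,1]$ and its generator to $f''+2\mu f'$. The exchange rate is the present value $Y_t=\varphi(Z_t)$, where
$$\varphi(z)=r\int_0^\infty e^{-rh}E(Z_h|Z_0=z)\,dh,\qquad r>0.$$

The invariant density is proportional to $e^{2\mu z}$. For $n\ge1$, $\lambda_n=\mu^2+n^2\pi^2$ and
$$e_n(z)=C_ne^{-\mu z}\Big(\cos n\pi z+\frac\mu{n\pi}\sin n\pi z\Big),\qquad C_n\asymp1.$$
Integration by parts gives $\langle z,e_n\rangle=\lambda_n^{-1}\int e_n'\,d\nu$, and discounting multiplies this by $r/(r+\lambda_n)$. Evaluating the integral,
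$$|c_n|\asymp n^{-4}\,|1-(-1)^ne^{\mu}|.$$

If $\mu\ne0$, Assumptions 2 hold with $\gamma=1/2$. A finely spaced, $\delta$-accurate curve of expected exchange rates therefore gives the forecast CDF with error $O(\delta)$, whatever the forecaster knows. If $\mu=0$, the even loadings vanish. A signal about $\cos2\pi Z_0$ then changes the forecast distribution without changing any point forecast.

### The Meese and Rogoff puzzle

Wu (2012) reports that fundamentals improve exchange rate intervals, although they are poor point predictors (Meese and Rogoff, 1983). Under Assumptions 1 and 2, Theorems 1 and 3 show that a predictor with exactly no point predictability at any integer horizon cannot change the forecast distribution.

Approximate statements behave very differently. The lower bound in (7) gives a binary predictor and an error distribution for which the forecast CDF moves by at least $\eta$, while every point forecast moves by at most $\exp\{-c(\log1/\eta)^{\gamma+1}\}$. This is smaller than any power of $\eta$. The two empirical findings are thus compatible even when spanning holds.

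## CONCLUSION

Point forecasts determine the forecast distribution for all predictors exactly when they span it linearly. For reversible states satisfying Assumptions 2, Theorem 3 gives the sharp cost of inaccurate point forecasts, and Theorem 4 shows that a regression attains it up to a nearly parametric term. I have not determined sharp rates for non-reversible states, or matching lower bounds for Gaussian factors. Numerical performance also remains to be studied.

## APPENDIX

### Proof of Theorem 1

By conditional independence, $g_h(X)=E(m_h|X)$ and $H(M|X)=E(p_M|X)$. Jensen's inequality and (1) give the stated bound for affine rules. So $\omega_M(\delta)$ is at most the infimum in (4).

For $u\in\mathcal U(\delta)$, let $X=\pm1$ with probabilities $(1\pm u)/2$ given $\mathcal F_\infty$. Both values have probability $1/2$, and
$$g_h(\pm1)=Em_h\pm E(um_h),\qquad H(M|\pm1)=Ep_M\pm E(up_M).$$
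The constant forecasts $Em_h$ are $\delta$-accurate, and any rule applied to them has error at least $E(up_M)$. So $\omega_M(\delta)$ is at least the maximum in (4).

Now consider
$$E\Big\{u\Big(p_M-w_0-\sum_hw_hm_h\Big)\Big\}+\delta\sum_h|w_h|.$$
This is convex in $w$. It is affine and continuous in $u$ on the weak-star compact unit ball of $L^\infty(\mathcal F_0)$. By the minimax theorem of Fan (1953), $\max_u$ and $\inf_w$ may be exchanged. Maximizing first gives the infimum in (4). Minimizing first gives $E(up_M)$ on $\mathcal U(\delta)$ and $-\infty$ elsewhere. This proves (a).

As $\delta\downarrow0$, the infimum decreases to the $L^1$ distance from $p_M$ to the span. Hence statements 1 and 2 are equivalent. Conditioning on $X$ shows that 2 implies 3. If 2 fails, some $u\in\mathcal U(0)$ has $E(up_M)>0$, and its binary predictor violates 3. ∎

### Proof of Theorem 2

The set $\mathcal P$ is open in the complete space of continuous non-negative transition densities, so it is a Baire space. For continuous $f$ and $\epsilon>0$, consider the densities for which $f$ is at uniform distance less than $\epsilon$ from $\mathrm{span}\{1,\varphi,P_1\varphi,P_2\varphi,\dots\}$. They form an open set, and I show that it is dense.

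Approximate a given density $p$ by $\bar p(z,z')=\sum_i\chi_i(z)p(z_i,z')$, where $\{\chi_i\}$ is a finite continuous partition of unity. Its operator $\bar P$ has finite rank. Let $m\ge0$ be the largest integer for which $1,\varphi,\dots,\bar P^m\varphi$ are linearly independent. Choose $\ell$ in their span with $\int\ell\,\bar P^m\varphi\,d\nu_0=1$, and orthogonal in $L^2(\nu_0)$ to the other members of the list.

For small $\eta\ne0$, the function $\bar p(z,z')+\eta f(z)\ell(z')$ belongs to $\mathcal P$. Its operators satisfy
$$P_h\varphi=\bar P^h\varphi\quad(h\le m),\qquad P_{m+1}\varphi=\bar P^{m+1}\varphi+\eta f.$$
By maximality of $m$, the new span contains $f$. This proves density. A countable intersection gives a dense $G_\delta$ on which the span is dense in the continuous functions.

Take a density in this set. The measures $\nu$ and $\nu_0$ have bounded densities with respect to each other, and $P_\tau$ maps $L^2(\nu)$ boundedly into the continuous functions. So for each $\psi\in L^2(\nu)$, $P_\tau\psi$ is a uniform limit of affine combinations of the $P_h\varphi$, $h\ge\tau$.

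In an orthonormal basis $\{\psi_j\}$, the coordinates of $f_X$ are $E\{P_\tau\psi_j(Z_0)|X\}$. Moreover $\sum_j\|P_\tau\psi_j\|^2<\infty$, because the kernel is bounded. Truncate the expansion, approximate the finitely many remaining coordinates, and let $\delta\to0$. By Jensen's inequality, all errors are small uniformly in $X$. ∎

### Proof of Theorem 3

Indices $j,l,n$ are positive throughout. Put $a_n=E\{e_n(Z_0)|X\}$, so that $Ea_n^2\le1$ and
$$f_X=1+\sum_ne^{-\tau\lambda_n}a_ne_n.$$
Let $E_n$ be the smallest worst-case root mean squared error with which affine rules can approximate $a_n$. Truncating at $\Lambda$ and using Assumption 2.1,
$$A(\delta)\le\sum_{\lambda_n\le\Lambda}e^{-\tau\lambda_n}E_n+e^{-\tau\Lambda+o(\Lambda)}.\tag{12}$$

Call a function $u$ of the state *feasible* if $|u|\le1$, $\langle u,1\rangle=0$ and $|\langle u,P_h\varphi\rangle|\le\delta$ for all $h\in\mathcal H$.

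**Lemma 1.** For feasible $u$ and every $n$,
$$R(\delta)\ge\tfrac1{64}\|P_\tau u\|_{L^1(\nu)}\ge\tfrac1{64}e^{-\tau\lambda_n}|\langle u,e_n\rangle|/\|e_n\|_\infty.$$

Define two non-negative kernels,
$$G(x,y)=\log\frac{x+y}{|x-y|},\qquad G_\Delta(x,y)=\log\frac{\sinh\{\Delta(x+y+2)/2\}}{\sinh\{\Delta|x-y|/2\}}.$$
For $s>t>0$ we have $\max(s/t,e^{s-t})\le\sinh s/\sinh t\le(s/t)e^{s-t}$. Hence
$$\max\{G,\Delta\min(x,y)\}\le G_\Delta\le G+2/y+\Delta\{\min(x,y)+1\}.\tag{13}$$
If $\lambda_n\le\Lambda$ and $\lambda_j\le2\Lambda$, then $G(\lambda_n,\lambda_j)\le\log(3/\eta)+\log^+(\eta\Lambda/|\lambda_j-\lambda_n|)$. So Assumption 2.2 gives
$$\max_{\lambda_n\le\Lambda}\ \sum_{j\ne n,\ \lambda_j\le2\Lambda}G(\lambda_n,\lambda_j)=O(\Lambda^\gamma).\tag{14}$$

**Lemma 2.** Let $s,\Delta>0$, and suppose $\mathcal H$ contains $s+i\Delta$ for all integers $i$ with $0\le i\Delta\le L$. For a finite index set $S$ and $n\in S$, put $V_n(\lambda)=\sum_{j\in S\setminus\{n\}}G_\Delta(\lambda,\lambda_j)$. Then
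$$E_n\le(1+\|\varphi\|)\frac{\lambda_n+2}{|c_n|}e^{s\lambda_n+V_n(\lambda_n)}\Big\{\delta+\sup_{l\notin S}e^{-s\lambda_l-V_n(\lambda_l)}\Big\}.$$

**Lemma 3.** For a finite index set $S$, there are numbers $b_n$, $n\in S$, with
$$|b_n|=2\lambda_n\exp\sum_{j\in S\setminus\{n\}}G(\lambda_n,\lambda_j),\qquad\sup_{h\ge0}\Big|\sum_{n\in S}b_ne^{-\lambda_nh}\Big|\le2\sum_{n\in S}\lambda_n.$$

**Lemma 4.** Let $\gamma\ge1$, and define $b$ by the formula in (10). There are continuous functions $U$ on $[0,\infty)$ and $U_B$ on $[0,B]$, for $B>1$, with the following properties.

(a) $U$ is non-decreasing, $U<b$ on $[0,1)$, and $U=b$ on $[1,\infty)$. If $\gamma=1$, then $b=\pi\kappa$ and $U(x)=2\kappa\{x\operatorname{arccosh}(1/x)+\arcsin x\}$ on $(0,1]$.

(b) $U_B\le U$, and $U_B$ is strictly decreasing on $[1,B]$. As $B\to\infty$, $U_B\to U$ uniformly on compact sets.

(c) For fixed $B$ and $\Lambda\to\infty$, there are index sets $S$ with $\{j:\lambda_j\le\Lambda\}\subset S\subset\{j:\lambda_j\le B\Lambda\}$ such that, uniformly in $n\in S$ and $0\le\lambda\le B\Lambda$,
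$$\Lambda^{-\gamma}\sum_{j\in S\setminus\{n\}}G(\lambda,\lambda_j)\ge U_B(\lambda/\Lambda)-o(1).$$
At $\lambda=\lambda_n$, the left side equals $U_B(\lambda_n/\Lambda)+o(1)$, uniformly in $n\in S$.

Since $R\le A$, it suffices to bound $A$ above and $R$ below.

**Upper bound in (7).** Define $\Lambda$ by $\gamma\kappa\Lambda^{\gamma+1}/(\gamma+1)=L$, and let $S=\{j:\lambda_j\le\Lambda\}$. Then $\sum_S\lambda_j\sim L$. Apply Lemma 2 with $s=\Delta=1$. For $l\notin S$, (13) gives $V_n(\lambda_l)\ge L-o(L)$.

Fix $x\in(0,1)$. For $\lambda_n\le x\Lambda$, (13) and (14) give
$$V_n(\lambda_n)\le\sum_S\min(\lambda_j,x\Lambda)+O(\Lambda^\gamma)\le(1-c)L$$
for some $c>0$ and all small $\delta$. Hence $E_n\le e^{-cL+o(L)}$ for these $n$. Since $\Lambda=o(L)$, truncating (12) at $x\Lambda$ gives $A(\delta)\le e^{-\tau x\Lambda+o(\Lambda)}$. Let $x\uparrow1$.

**Lower bound in (7).** Define $\Lambda$ and $S=\{1,\dots,N\}$ in the same way, with $(1+\epsilon)L$ in place of $L$. Put
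$$z_j=e^{-\lambda_j},\qquad b_j=\Big\{z_j\prod_{i\in S\setminus\{j\}}(z_j-z_i)\Big\}^{-1},\qquad v=\sum_S\frac{b_j}{c_j}e_j.$$
Then $\langle v,P_h\varphi\rangle=\sum_Sb_jz_j^h$ is the divided difference of $z^{h-1}$ at $z_1,\dots,z_N$. It vanishes for $1\le h<N$. For $h\ge N$ it is the complete symmetric polynomial of degree $h-N$. It is thus bounded by the constant $\prod_{j\ge1}(1-z_j)^{-1}$.

On the other hand, $|b_N|\ge\prod_Sz_j^{-1}$, so $\|v\|_\infty\ge e^{(1+\epsilon+o(1))L}$. Hence $u=v/\|v\|_\infty$ is feasible for small $\delta$. By Assumption 2.4, its largest coefficient has modulus at least $e^{-o(\Lambda)}$. Lemma 1 gives $R(\delta)\ge e^{-\tau\Lambda-o(\Lambda)}$. Let $\epsilon\downarrow0$.

**Proof of (8).** Apply Lemma 2 with $S=\{j:\lambda_j\le4L/\tau\}$ and a multiple $s$ of $\Delta$ in $[\tau/4,\tau/3]$. The supremum in the lemma is at most $\delta$.

For $\lambda_j>2\lambda_n$ we have $G(\lambda_n,\lambda_j)\le4\lambda_n/\lambda_j$. Because $\gamma<1$, this and (14) give $\sum_{j\ne n}G(\lambda_n,\lambda_j)=O(\lambda_n^\gamma)$. Also $\sum_j1/\lambda_j<\infty$ and $\Delta|S|\to0$. By (13),
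$$V_n(\lambda_n)\le C\lambda_n^\gamma+\tau\lambda_n/12$$
for small $\delta$, with $C$ independent of $\delta$. Thus $E_n\le C'\delta e^{\tau\lambda_n/2}$ on $S$, and (12) gives $A(\delta)=O(\delta)$.

For the lower bound, $u=c\delta e_1$ is feasible for a small constant $c$. Apply Lemma 1.

**Upper bounds in (9) and (10).** Define $\Lambda$ by $b\Lambda^\gamma=L$, and fix $\epsilon\in(0,1)$. Choose $B>1/\epsilon$ so that $U_B\ge(1-\epsilon)b$ on $[1,1/\epsilon]$. Take $S$ from Lemma 4, and let $s$ be $\epsilon L/\Lambda$ rounded up to a multiple of $\Delta$. Since $\Delta\Lambda\to0$, (13) shows that replacing $G$ by $G_\Delta$ changes sums over $S$ by $o(L)$.

Let $l\notin S$, so that $\lambda_l>\Lambda$. If $\lambda_l\le\Lambda/\epsilon$, then $V_n(\lambda_l)\ge(1-\epsilon-o(1))L$. Otherwise $s\lambda_l\ge L$. Lemma 2 therefore gives, for small $\delta$,
$$E_n\le\exp\{\Lambda^\gamma U(\lambda_n/\Lambda)-L+3\epsilon L\}\qquad(\lambda_n\le\Lambda).\tag{15}$$

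If $\gamma>1$, fix $x<1$ and choose $\epsilon$ with $U(x)<(1-3\epsilon)b$. Then $E_n\le e^{-cL}$ for $\lambda_n\le x\Lambda$. Since $\Lambda=o(L)$, (12) gives $A(\delta)\le e^{-\tau x\Lambda+o(\Lambda)}$. Let $x\uparrow1$.

If $\gamma=1$, then $U'(x)=2\kappa\operatorname{arccosh}(1/x)$. So $U(x)-\tau x$ is maximized on $[0,1]$ at $x_*=1/\cosh(\tau/2\kappa)$, where
$$U(x_*)-\tau x_*=2\kappa\arcsin x_*=(1-a)b.\tag{16}$$
By (12) and (15), $A(\delta)\le\delta^{a-3\epsilon-o(1)}$. The remainder in (12) is covered by the value $x=1$. Let $\epsilon\downarrow0$.

**Lower bounds in (9) and (10).** Take $S$ from Lemma 4 and $b_n$ from Lemma 3. Put $v=\sum_Sv_ne_n$ with $v_n=b_n/c_n$. Uniformly in $n\in S$,
$$\log|v_n|=\Lambda^\gamma\{U_B(\lambda_n/\Lambda)+o(1)\},\qquad\sup_h|\langle v,P_h\varphi\rangle|=O(\Lambda^{\gamma+1}).\tag{17}$$

If $\gamma=1$, set $b\Lambda=L$. Since $U_B\le b$, we have $\|v\|_\infty\le e^{L+o(L)}$. So $u=\delta^{1+\epsilon}v$ is feasible for small $\delta$. Apply Lemma 1 with $\lambda_n/\Lambda\to x_*$ to obtain
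$$\log R(\delta)\ge\Lambda\{U_B(x_*)-\tau x_*\}-(1+\epsilon)L-o(L).$$
Let $B\to\infty$ and $\epsilon\downarrow0$, and use (16).

If $\gamma>1$, set $b\Lambda^\gamma=(1+\epsilon)L$ and choose $B$ with $U_B(1)>b/(1+\epsilon)$. By (17), $u=v/\|v\|_\infty$ is feasible for small $\delta$. Let $n$ maximize $|v_n|$. Since $U_B$ is strictly decreasing on $[1,B]$, (17) forces $\lambda_n\le(1+o(1))\Lambda$. By Assumption 2.4, $\|v\|_\infty\le|v_n|e^{o(\Lambda)}$. Lemma 1 gives $R(\delta)\ge e^{-\tau\Lambda-o(\Lambda)}$. Let $\epsilon\downarrow0$. ∎

### Proof of Lemma 1 and Remarks 4

Fix $\alpha\in(0,1)$, and put $\alpha'=\min(\alpha,1-\alpha)$ and $\psi=\frac12\operatorname{sign}(P_\tau u)$. Let $Q(z,\cdot)$ give weight $1-\alpha'/2$ to the law on $[0,1]$ with CDF $y+\psi(z)\min(y,1-y)$. Let it give weight $\alpha'/4$ to each of the points $t(z)\pm(|t(z)|+2)$, where $t(z)$ is chosen to make the mean $\varphi(z)$. These points lie on opposite sides of $[0,1]$, and $EY_t^2<\infty$.

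Let $X=\pm1$ with conditional probabilities $\{2\pm u(Z_0)\}/4$. The constant forecasts $\langle\varphi,1\rangle$ are $\delta$-accurate. For $y\in[0,1]$,
$$H(y|\pm1)=\alpha'/4+(1-\alpha'/2)\{y+\psi_\pm\min(y,1-y)\},$$
where $\psi_\pm=\langle1\pm u/2,P_\tau\psi\rangle\in[-\frac12,\frac12]$. Since $P_\tau$ is self-adjoint, $\psi_+-\psi_-=\frac12\|P_\tau u\|_{L^1(\nu)}$.

For $y\in[\alpha'/3,1-\alpha'/3]$, the two CDFs differ by at least $\alpha'\|P_\tau u\|_{L^1(\nu)}/8$. For every other real $y$, both are at least $\alpha'/4$ from $\alpha$. Each value of $X$ has conditional probability at least $1/4$. So if $\hat H$ and $\hat y$ are conditionally independent of $X$ given $\mathcal F_0$, then
$$\min\Big\{E\sup_y|\hat H(y)-H(y|X)|,\ E|H(\hat y|X)-\alpha|\Big\}\ge\frac{\alpha'}{32}\|P_\tau u\|_{L^1(\nu)}.$$
This proves Remark 4(a), and $\alpha=1/2$ gives the first inequality of the lemma. The second is Hölder's inequality.

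For Remark 4(b), draw such a signal at each date, independently given the underlying process. Past outcomes are $\mathcal F_0$-measurable and so do not affect the bound. Choose a uniformly random half of $\{1,\dots,2N\}$. Replace each signal by an independent uniform label from this half or its complement, according to its sign.

The $T$ observed labels are distinct with probability at least $1-T^2/N$. Given that they are distinct, their law does not depend on the signals or the underlying process. The bound therefore holds, less $T^2/N$, on average over the random half, and hence for some fixed half. Let $N\to\infty$. ∎

### Proof of Lemma 2

Put $\zeta_j=e^{-\Delta(\lambda_j+1)}$ and
$$F(\zeta)=\frac{1-e^{-\Delta}}{1-e^{-\Delta}\zeta}\prod_{j\in S\setminus\{n\}}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}=\sum_{i\ge0}\beta_i\zeta^i.$$
The product has modulus one on the unit circle, so Parseval's identity gives $\sum\beta_i^2=(1-e^{-\Delta})^2/(1-e^{-2\Delta})$. Let $w_i=\beta_ie^{-i\Delta}$. By the Cauchy–Schwarz inequality, $\sum_{i\ge I}|w_i|\le e^{-I\Delta}$ for every $I\ge0$.

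The function $W(\lambda)=\sum_iw_ie^{-i\Delta\lambda}=F(e^{-\Delta(\lambda+1)})$ vanishes at $\lambda_j$ for $j\in S\setminus\{n\}$. The product in $F$ has modulus $e^{-V_n(\lambda)}$ at $\zeta=e^{-\Delta(\lambda+1)}$, and the first factor lies in $[1/(\lambda+2),1]$. Thus
$$e^{-V_n(\lambda)}/(\lambda+2)\le|W(\lambda)|\le e^{-V_n(\lambda)}.$$

Consider the affine rule $\sum_{i\Delta\le L}w_i(\hat g_{s+i\Delta}-c_0)$, where $c_0=\langle\varphi,1\rangle$. Replacing $\hat g$ by $g$ changes it by at most $\delta$ in root mean square. Extending the sum to all $i$ changes it by at most $\|\varphi\|\delta$. The result is
$$E\Big\{\sum_lc_le^{-s\lambda_l}W(\lambda_l)e_l(Z_0)\,\Big|\,X\Big\}.$$
The only non-zero term from $S$ is $c_ne^{-s\lambda_n}W(\lambda_n)a_n$. By Jensen's inequality and orthonormality, the terms outside $S$ have root mean square at most $\|\varphi\|\sup_{l\notin S}e^{-s\lambda_l}|W(\lambda_l)|$. Divide by $c_ne^{-s\lambda_n}W(\lambda_n)$. ∎

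### Proof of Lemma 3

Let $w$ have entries $\sqrt{2\lambda_j}$, $j\in S$. Let $M$ be lower triangular, with $M_{jj}=-\lambda_j$ and $M_{ij}=-w_iw_j$ for $i>j$. Then $M+M'=-ww'$, so $e^{hM}$ is a contraction for $h\ge0$. The matrix determinant lemma gives
$$1-w'(sI-M)^{-1}w=\frac{\det(sI+M')}{\det(sI-M)}=\prod_S\frac{s-\lambda_j}{s+\lambda_j}=1+\sum_S\frac{b_n}{s+\lambda_n}.$$
The residues $b_n$ have the stated moduli. Inverting the Laplace transform gives $\sum_Sb_ne^{-\lambda_nh}=-w'e^{hM}w$, whose modulus is at most $w'w=2\sum_S\lambda_n$. ∎

### Proof of Lemma 4

I use the identity
$$\int_r^\infty\frac{G(x,t)}{\sqrt{t^2-r^2}}\,dt=\pi\arcsin\{\min(1,x/r)\}.\tag{18}$$
To verify it, substitute $t=r/\sin\phi$. For $|z|<1$, termwise integration gives
$$\int_0^{\pi/2}\log\Big(\frac{1+z\sin\phi}{1-z\sin\phi}\Big)\frac{d\phi}{\sin\phi}=\pi\arcsin z.$$
Continue analytically to the upper half-plane, and take real parts as $z\to x/r$.

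Following the superposition idea of Buyarov and Rakhmanov (1999), define
$$p(t)=\frac{\kappa\gamma}{I}\int_0^{\min(t,1)}\frac{r^{\gamma-1}\,dr}{\sqrt{t^2-r^2}},\qquad I=\int_0^{\pi/2}\sin^{\gamma-1}\phi\,d\phi.$$
Then $0<p(t)\le\kappa\gamma t^{\gamma-1}$, with equality for $t\le1$. Put
$$U(x)=\int_0^\infty G(x,t)p(t)\,dt,\qquad U_B(x)=\int_0^BG(x,t)p(t)\,dt.$$
By (18) and Tonelli's theorem,
$$U(x)=\frac{\pi\kappa\gamma}I\int_0^1r^{\gamma-1}\arcsin\{\min(1,x/r)\}\,dr.$$
This gives (a), since $\pi^2\kappa/(2I)=b$. The difference $U-U_B$ is strictly increasing on $[0,B]$, because $G(x,t)$ increases in $x<t$. It tends to zero pointwise as $B\to\infty$. This gives (b).

For (c), Assumption 2.1 says that the counting measure of $\{\lambda_j/\Lambda\}$, divided by $\Lambda^\gamma$, converges on $[0,B]$ to $\kappa\gamma t^{\gamma-1}dt$. This dominates $p(t)dt$. Keep every point in $(0,1]$, and the appropriate fraction of points in each cell of a slowly refined partition of $(1,B]$. The resulting sets $S$ have normalized counting measures converging weakly to $p(t)dt$ on $[0,B]$.

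Let $G^\eta(x,t)=\log\max(x+t,\eta)-\log\max(|x-t|,\eta)$. It is continuous on $[0,B]^2$, and
$$0\le G-G^\eta\le\log^+(\eta/|x-t|).$$
For fixed $\eta$, the normalized sums of $G^\eta(x,\lambda_j/\Lambda)$ over $S\setminus\{n\}$ converge to $\int_0^BG^\eta(x,t)p(t)\,dt$, uniformly in $x$ and $n$. As $p$ is bounded, this integral is uniformly within $O(\eta)$ of $U_B(x)$. In particular, $U_B$ is continuous.

Since $G$ is scale invariant, letting $\eta\downarrow0$ proves the inequality in (c). At $\lambda=\lambda_n$, Assumption 2.2 applied at $B\Lambda$ shows that the normalized sum of $G-G^\eta$ vanishes uniformly, as $\Lambda\to\infty$ and then $\eta\downarrow0$. This proves the equality. ∎

### Proof of Theorem 4

The joint law of the pairs $(X_{t_i},Y_{t_i+\tau})$, $i=0,\dots,K$, is within $K\theta_q$ of the product law in total variation. The loss lies in $[0,1]$, so at that cost the pairs may be treated as independent. Denote them by $(X^i,Y^i)$. Exchangeability gives
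$$E\Pi_{00}=\frac{E\operatorname{tr}\Pi}{K+1}\le\frac{J+1}{K+1}.$$

Replacing zero by $Y^0$ in (2) changes $\tilde H$ by at most $\Pi_{00}$. After this change, the error at $y$ is
$$\sum_{i=0}^K\Pi_{0i}\{1(Y^i\le y)-H(y|X^i)\}+\Big\{\sum_{i=0}^K\Pi_{0i}H(y|X^i)-H(y|X^0)\Big\}.$$

For the first sum, condition on the predictors and symmetrize with random signs. Ordering the outcomes bounds the supremum over $y$ by a maximum of partial sums. Doob's inequality then bounds the expected supremum by $4(\sum_i\Pi_{0i}^2)^{1/2}=4\Pi_{00}^{1/2}$.

For the second term, fix an affine approximation in (6), and let $\xi_i\in L^2(\nu)$ be its residual at $X^i$. Since $\Pi$ reproduces the regressors, this term is bounded for all $y$ by $\|\xi_0-\sum_i\Pi_{0i}\xi_i\|$. By exchangeability, and because $I-\Pi$ is a projection,
$$E\Big\|\xi_0-\sum_i\Pi_{0i}\xi_i\Big\|^2=\frac1{K+1}E\sum_j\Big\|\xi_j-\sum_i\Pi_{ji}\xi_i\Big\|^2\le E\|\xi_0\|^2.$$
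Take the infimum over affine approximations and use $\Pi_{00}\le\Pi_{00}^{1/2}$. Passing from $\tilde H$ to $\hat H$ does not increase the error. ∎

### Proof of Proposition 1

By regular Sturm–Liouville theory, each reflected diffusion has simple eigenvalues $cm^2+O(1)$, $m\ge0$, and uniformly bounded orthonormal eigenfunctions. An Ornstein–Uhlenbeck process has eigenvalues $cm$. Write $p=2$ or $p=1$ accordingly.

The eigenfunctions of $Z$ are products, and its eigenvalues are $\rho$-weighted sums indexed by $\mathbf m\in\{0,1,\dots\}^k$. Counting lattice points gives Assumption 2.1 with $\gamma=k/p$. Assumption 2.4 follows when $p=2$.

Restrict $\rho$ to a compact box. Distinct eigenvalues of one factor are uniformly separated. So for $\mathbf m\ne\mathbf m'$, the speeds with $|\lambda_{\mathbf m}-\lambda_{\mathbf m'}|<\epsilon$ have measure $O(\epsilon)$. Take $\epsilon=(|\mathbf m|+|\mathbf m'|)^{-2k-1}$, which is summable over pairs. By the Borel–Cantelli lemma, for almost every $\rho$, all gaps between eigenvalues below $2\Lambda$ are at least $c\Lambda^{-2k-1}$. For $k=1$ this holds for every $\rho$.

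Fixing all indices but one shows that, for $\lambda_n,\ell\le\Lambda$, at most $C\Lambda^{(k-1)/p}(1+\ell)^{1/p}$ eigenvalues lie within $\ell$ of $\lambda_n$. The sum in Assumption 2.2 is therefore
$$\int_0^{\eta\Lambda}\#\{j\ne n:|\lambda_j-\lambda_n|<\ell\}\frac{d\ell}\ell\le C'\Lambda^{(k-1)/p}\{\log\Lambda+(\eta\Lambda)^{1/p}\},$$
which proves that assumption.

Finally, the set of $t$ with $|\langle\varphi_0,e_n\rangle+te^{-\sqrt n}|<n^{-2}e^{-\sqrt n}$ has measure $2n^{-2}$. So for almost every $t$, all loadings are non-zero and $\log|c_n|=O(\sqrt n)=o(\lambda_n^\gamma)$. ∎
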